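\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Power Flow in Congested DC Microgrids: A Polynomial-Time Algorithm and Sharp Hardness Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal power flow (OPF) problem of a direct-current microgrid has an exact second-order cone relaxation under mild assumptions, provided that no line is congested. This paper treats the congested case on arbitrary networks. Let $\beta<2$ be the ratio of the upper to the lower voltage limit. Suppose the problem stays feasible when any subset of the loads and generators is derated by the fraction $(\beta-1)^2$, which is about $1.11\%$ for a $\pm5\%$ band. We prove that a sequence of cone programs then converges to a point that satisfies every nonlinear constraint, and reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ steps whatever the size of the network. For loss minimization the limit is no worse than the worst derated global optimum. For nonnegative convex costs it is within a factor $\beta$ of that value. Conversely, one line limit makes feasibility NP-hard. The hardness persists for every derating margin below $(\beta-1)^2/(\beta+1)^2$, which is $0.25\%$, and for no larger margin unless NP${}={}$coNP. The factor $\beta$ is optimal unless P${}={}$NP.
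\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{irect-current} microgrids (DC-MGs) supply ships, aircraft, data centers and remote communities. Their converters regulate power, so the optimal power flow (OPF) problem is non-convex even though the network is a linear resistive circuit. Their cables also have thermal ratings, which a usable dispatch must respect.

Most guarantees for this problem come from semidefinite programming or second-order cone programming (SOCP). These relaxations are exact on resistive networks if loads may be over-satisfied without bound \cite{LL,Low}. In \cite{GL14}, this requirement is replaced by conditions on the voltage and injection bounds. In \cite{Li}, Li, Liu, Wang, Low and Mei extend exactness to stand-alone DC-MGs of any topology, under a uniform voltage upper bound, nonpositive injection lower bounds and positive loss. For networks with line limits they give conditions to be checked after solving, and two repair heuristics that can move injections outside their bounds. They also conjecture that the relaxation remains exact in almost all practical cases.

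Other results leave the congested case open. The feasibility theory in \cite{Jee} omits operating limits. In \cite{Liu}, set points that tolerate load uncertainty are computed from sufficient conditions. The approximation scheme in \cite{BM} needs bounded treewidth. The NP-hardness proofs in \cite{BV,LGH} use AC phase angles, and the one for resistive networks in \cite{KCE} uses on/off demands.

This paper asks when a congested DC-MG can be dispatched in polynomial time by any method. The answer is governed by a feasibility margin that is of second order in the voltage band and independent of the network. It is obtained in three steps.

\begin{itemize}
\item \textbf{Step 1:} \emph{Nodal transformation.} All non-convexity in the constraints is moved into one equation $g_iV_i=1$ per bus. Line limits become linear.
\item \textbf{Step 2:} \emph{Contraction without branching.} These equations are relaxed on a voltage box, which is then halved around the solution found. A margin of $(\beta-1)^2$ keeps every relaxation feasible, so the iterates converge to an exactly feasible point with a global cost bound (Theorems \ref{th:main} and \ref{th:poly}).
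\item \textbf{Step 3:} \emph{Lower bounds.} A network with one limited line shows that a margin of this order is necessary and that the cost factor is optimal (Theorems \ref{th:hard} and \ref{th:cost}).
\end{itemize}

Several ingredients are known. Conic treatment of the voltage--current hyperbola \cite{Mon} and sequential tightening of bounds \cite{Zhou} have been used numerically for DC networks. The constant $\kappa$ below is that of the Kantorovich inequality. Relating algorithms to stability under perturbation goes back to \cite{Rob} for Newton's method and to \cite{Ren} for conic programs. The reductions start from a theorem of Guruswami and Lee \cite{GLee}. To our knowledge, the global convergence theorem and the hardness thresholds are new.

Section \ref{s:model} gives the model and its transformation. Section \ref{s:main} presents the algorithm and its guarantees, and Section \ref{s:case} illustrates them. Section \ref{s:hard} gives the lower bounds, and Section \ref{s:end} concludes. All proofs are in the Appendix.

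\section{OPF Problem of Congested DC-MGs}\label{s:model}

\subsection{Basic Formulation}
The network is a connected graph on the buses $\N=\{1,\dots,n\}$, $n\ge2$. Line $i\sim j$ has conductance $y_{ij}>0$ and current limit $\overline I_{ij}\in(0,\infty]$. For a voltage vector $V$, the current injected at bus $i$ is $(LV)_i=\sum_{j\sim i}y_{ij}(V_i-V_j)$.

We embed the OPF problem in a family in which the device at bus $i$ is scaled by a factor $\theta_i>0$:
\begin{subequations}\label{e:opf}
\begin{align}
\text{OPF}(\theta):\ \min\ & h_\theta(V)=c\,V^{\top}LV+\sum_{i\in\N}\theta_if_i(p_i/\theta_i)\nonumber\\
\text{s.t. }\ & p_i=V_i(LV)_i,\quad i\in\N;\\
&\theta_i\underline p_i\le p_i\le\theta_i\overline p_i,\quad i\in\N;\label{e:p}\\
&\underline V_i\le V_i\le\overline V_i,\quad i\in\N;\label{e:v}\\
&y_{ij}|V_i-V_j|\le\overline I_{ij},\quad i\sim j.\label{e:l}
\end{align}
\end{subequations}
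The problem to be solved is the \emph{nominal} problem OPF$(\mathbf 1)$, with objective $h$ and optimal value $h^*$.

Here $V^\top LV=\sum_ip_i$ is the network loss and $c\ge0$. Each $f_i$ is convex, continuous and nonnegative on the finite interval $[\underline p_i,\overline p_i]$. An increasing convex cost is nonnegative once the constant $f_i(\underline p_i)$ is removed. The injection bounds may have any sign, and the voltage bounds $0<\underline V_i\le\overline V_i$ may vary from bus to bus. A substation is a bus with $\underline V_i=\overline V_i$ and injection bounds too wide to bind, so both operating modes are covered.

Let $\beta=\max_i\overline V_i/\underline V_i$, and assume $1<\beta<2$ throughout. Define
\begin{equation*}
\eta_+=(\beta-1)^2,\quad \kappa=\frac{(\beta+1)^2}{4\beta},\quad \eta_-=1-\frac1\kappa=\frac{(\beta-1)^2}{(\beta+1)^2}.
\end{equation*}
Set $\alpha=1$ for loss minimization, where all $f_i=0$, and $\alpha=\beta$ otherwise.

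\subsection{Equivalent Transformation}
Introduce a variable $g_i$ that stands for $1/V_i$. Let $\Po$ be the polytope of points $z=(V,g)$ that satisfy \eqref{e:v}, \eqref{e:l} and
\begin{equation}\label{e:P}
\underline p_ig_i\le(LV)_i\le\overline p_ig_i,\quad 0\le g_i\le1/\underline V_i,\quad i\in\N.
\end{equation}
On $\Po$ define
\begin{equation*}
H(z)=c\,V^\top LV+\sum_{i\in\N}\overline V_i\,g_i\,f_i\big((LV)_i/g_i\big),
\end{equation*}
where a term with $g_i=0$ is zero.

\begin{lemma}\label{l:trans}
$H$ is convex, continuous and nonnegative on $\Po$. Moreover:
\begin{enumerate}
\item If $z\in\Po$ and $\theta_i:=g_iV_i>0$ for all $i$, then $V$ is feasible for OPF$(\theta)$ and $h_\theta(V)\le H(z)\le\alpha h_\theta(V)$.
\item If $V$ is feasible for OPF$(\theta)$ and $\theta\le\mathbf 1$, then $(V,g)\in\Po$ for $g_i=\theta_i/V_i$.
\end{enumerate}
\end{lemma}

Thus one polytope contains the feasible points of all the derated problems. The nominal feasible set is its intersection with the hyperbolas $g_iV_i=1$.

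\section{Exact Feasibility by Sequential Conic Relaxation}\label{s:main}

\subsection{Nodal SOCP Relaxation}
Let $\B_0$ be the box \eqref{e:v}. For a box $\B=\prod_i[a_i,b_i]\subseteq\B_0$, let $\sigma_i^{\B}(x)=(a_i+b_i-x)/(a_ib_i)$ be the secant of $1/x$ on $[a_i,b_i]$. On this interval,
\begin{equation}\label{e:sec}
0\le x\sigma_i^{\B}(x)-1=\frac{(x-a_i)(b_i-x)}{a_ib_i}\le\frac{(b_i-a_i)^2}{4a_ib_i}.
\end{equation}
Replacing each hyperbolic arc by its convex hull gives
\begin{align*}
\text{RL}(\B):\ \min\ &H(z)\\
\text{s.t. }\ &z\in\Po,\quad V\in\B;\\
&1/V_i\le g_i\le\sigma_i^{\B}(V_i),\quad i\in\N.
\end{align*}
This is a convex program, and an SOCP when the $f_i$ are quadratic or piecewise linear.

\begin{theorem}\label{th:one}
If the nominal problem is feasible, then so is RL$(\B_0)$. The voltage vector of any minimizer is feasible for OPF$(\theta)$ with some $\theta\in[1,\kappa]^n$, and $h_\theta(V)\le\alpha h^*$.
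\end{theorem}

One SOCP therefore gives a physical operating point that respects all voltage and line limits. Only the injection bounds are scaled, each by at most $\kappa$. The remaining task is to remove this error.

\subsection{Assumption}
For $S\subseteq\N$ and $\eta\in[0,1)$, let $\theta^S_i=1-\eta$ if $i\in S$, and $\theta_i^S=1$ otherwise.

\begin{definition}
An instance has \emph{margin} $\eta$ if OPF$(\theta^S)$ is feasible for every $S\subseteq\N$. In that case $h^*_\eta$ denotes the largest of the optimal values of these problems.
\end{definition}

\begin{assumption}\label{a:m}
The instance has margin $\eta$, where $\eta_+\le\eta<1$.
\end{assumption}

The assumption says that the microgrid can still be operated when some loads and generator ratings are slightly reduced. Each $S$ may have its own dispatch, and none of these dispatches needs to be known. Taking $S=\emptyset$ shows that $h^*\le h_\eta^*$.

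\subsection{Main Theorem}
For $\eta\in[\eta_+,1)$ put $\gamma=(\eta-\eta_+)/\beta$. Call a summable sequence $t_0=1,t_1,t_2,\ldots$ in $(0,1]$ \emph{admissible} if
\begin{equation}\label{e:adm}
\gamma t_k+\eta_+t_k^2\ge\eta_+t_{k-1}^2/4,\qquad k\ge1.
\end{equation}
The sequence $t_k=2^{-k}$ is admissible for every such $\eta$.

\smallskip\noindent\textbf{Contraction algorithm.} For $k=0,1,2,\ldots$, stop if RL$(\B_k)$ is infeasible. Otherwise take any minimizer $z^k=(V^k,g^k)$ and set
\begin{equation*}
\B_{k+1}=(1-t_{k+1})V^k+t_{k+1}\B_0 .
\end{equation*}

\begin{theorem}\label{th:main}
Let $\eta\in[\eta_+,1)$ and let $(t_k)$ be admissible.
\begin{enumerate}
\item Each $V^k$ is feasible for OPF$(\theta)$ with some $\theta\in[1,1+\eta_+t_k^2/4]^n$. If the algorithm never stops, then $V^k$ converges to a feasible point $V^\infty$ of the nominal problem.
\item If the algorithm stops, then the infeasibility multipliers of the last relaxation identify a set $S$ for which OPF$(\theta^S)$ is infeasible.
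\item Under Assumption \ref{a:m} the algorithm never stops, and
\begin{equation}\label{e:cost}
h(V^\infty)\le\alpha\big[h^*+w(h^*_\eta-h^*)\big]\le\alpha h^*_\eta,
\end{equation}
where $w=1-\prod_{k\ge1}(1-t_k)\le\sum_{k\ge1}t_k$.
\end{enumerate}
\end{theorem}

By the first two parts, Assumption \ref{a:m} does not have to be checked in advance. On every instance, the algorithm either produces a feasible dispatch or exhibits a nearby instance that has none.

The proof rests on three lemmas. The first concerns a single bus.

\begin{lemma}\label{l:sign}
Let $V,V',g,g'>0$ be scalars with $1/\beta\le V'/V\le\beta$. Let $0<\omega\le1\le\Omega$, $\eta\in[\eta_+,1)$ and $t\in(0,1]$. Put $(V_t,g_t)=(1-t)(V,g)+t(V',g')$.
\begin{enumerate}
\item If $gV\ge\omega$ and $g'V'=1$, then $g_tV_t\ge\omega$.
\item If $gV\le\Omega$ and $g'V'=1-\eta$, then $g_tV_t\le\Omega-\gamma t-\eta_+t^2$.
\end{enumerate}
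\end{lemma}

So a short step toward a solution of OPF$(\theta^S)$ puts the buses in $S$ below their hyperbolas and keeps the others above. This is true however far away that solution lies in the voltage band.

Say that $z$ has \emph{pattern $S$ at level $\omega$} if $g_iV_i\le\omega$ for $i\in S$ and $g_iV_i\ge\omega$ for $i\notin S$.

\begin{lemma}\label{l:alt}
Let $0<\omega\le1$, and let $\D$ be a nonempty compact convex subset of $\{z\in\Po:V\in\B\}$. Suppose that no point of $\D$ satisfies
\begin{equation}\label{e:lens}
\omega/V_i\le g_i\le\sigma_i^{\B}(V_i),\qquad i\in\N.
\end{equation}
Then there are multipliers $\underline\lambda,\overline\lambda\ge0$ such that, on all of $\D$,
\begin{equation}\label{e:mult}
\sum_i\Big[\underline\lambda_i(\omega/V_i-g_i)+\overline\lambda_i\big(g_i-\sigma_i^{\B}(V_i)\big)\Big]>0 .
\end{equation}
For any such multipliers, no point of $\D$ has pattern $S=\{i:\overline\lambda_i>\underline\lambda_i\}$ at level $\omega$.
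\end{lemma}

An infeasible relaxation therefore misses some pattern, whereas Lemma \ref{l:sign} supplies every pattern. Combining the two gives the induction step.

\begin{lemma}\label{l:step}
Let Assumption \ref{a:m} hold. Suppose that $z\in\Po$ satisfies $\omega\le g_iV_i\le\Omega$ for all $i$, where $0<\omega\le1\le\Omega$. Let $t\in(0,1]$ satisfy $\gamma t+\eta_+t^2\ge\Omega-\omega$, and put $\B=(1-t)V+t\B_0$. Then some $z'\in\Po$ with $V'\in\B$ satisfies \eqref{e:lens} and
\begin{equation}\label{e:H}
H(z')\le(1-t)H(z)+t\alpha h^*_\eta .
\end{equation}
\end{lemma}

\subsection{Running Time and Topological Independence}
With $t_k=2^{-k}$, the relative injection error of $V^k$ is at most $\eta_+4^{-k-1}$. A larger margin permits faster contraction. If $\eta>\eta_+$ and $q:=\eta_+/(4\gamma)<1$, then
\begin{equation}\label{e:fast}
t_k=q^{2^k-1}
\end{equation}
is admissible, because $\gamma t_k=\eta_+t_{k-1}^2/4$. Accuracy $\epsilon$ then takes $O(\log\log(1/\epsilon))$ relaxations, and $w\le q/(1-q^2)$.

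These counts do not involve the number of buses, the topology, the conductances or the ratings. The relaxations also need not be solved exactly.

\begin{theorem}\label{th:poly}
Let the data be rational, let the $f_i$ be quadratic or piecewise linear, and let Assumption \ref{a:m} hold. Given $\epsilon\in(0,1)$, one can compute rational $V$ and $\theta\in[1-\epsilon,1+\epsilon]^n$ such that $V$ is feasible for OPF$(\theta)$ and $h_\theta(V)\le\alpha h^*_\eta+\epsilon$. The number of bit operations is polynomial in the input length and $\log(1/\epsilon)$.
\end{theorem}

\subsection{A Sufficient Condition for the Margin}
In the setting of \cite{Li}, one operating point with a little headroom certifies all $2^n$ derated problems.

\begin{theorem}\label{th:head}
Suppose that $\overline V_i=\overline V$ and $\underline p_i\le0$ for all $i$, and that $\lambda:=\eta/(2-\beta)\le1$. Let $V$ be feasible for the nominal problem, and let $I_{\rm tot}=\sum_i\max\{0,-(LV)_i\}$ be its total load current. If
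\begin{enumerate}
\item $p_i\le(1-\eta)\overline p_i$ whenever $p_i>0$;
\item $y_{ij}|V_i-V_j|\le\overline I_{ij}-\lambda I_{\rm tot}$ on every line;
\end{enumerate}
then the instance has margin $\eta$.
\end{theorem}

No voltage headroom is needed. The point $V$ only has to exist, and any number of lines may be congested at the optimum.

\section{Case Studies}\label{s:case}
All figures in this section follow by direct calculation.

\subsection{The $\pm5\%$ Band}
For the band $[0.95,1.05]$ we have $\beta=21/19$, $\eta_+=4/361<1.11\%$, $\eta_-=0.25\%$ and $\kappa=400/399$. By Theorem \ref{th:head}, Assumption \ref{a:m} holds if some dispatch leaves $1.11\%$ of each generator's capacity unused, and leaves $1.24\%$ of the total load current spare on each line.

With margin $2\eta_+$, the schedule \eqref{e:fast} has $q=\beta/4$. Four SOCPs then give a relative injection error of at most $\eta_+q^{14}/4<10^{-10}$ at every bus of any network. With margin $10\%$, the weight in \eqref{e:cost} is $w<0.035$.

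\subsection{A Three-Bus System}
Take a triangle with all $y_{ij}=20$, the same band, $c=0$, and the single limit $\overline I_{23}=0.1$. Bus 1 is a generator with $p_1\in[0,4]$ and $f_1(p)=p$. Bus 2 is a unit load with an expensive local generator, so that $p_2\in[-1,0]$ and $f_2(p)=20(1+p)$. Bus 3 has $p_3=0$ and no cost. A flat voltage profile is feasible for every $\theta$, so the instance has every margin.

Put $J=(LV)_1=30(V_1-V_2)$. The line limit gives $J\le0.3$, and $h=20-19V_1J+2J^2/3$. Hence $h^*=14.075$, attained at $V=(1.05,1.04,1.045)$.

The relaxation in \cite{Li} replaces $V_i^2$ by $v_i$ and $V_iV_j$ by $W_{ij}\le\sqrt{v_iv_j}$. It admits the point $v=(1.1025,1,1)$, $W_{12}=1.05$, $W_{13}=W_{23}=1$. This point has $p=(3.1,-1,0)$ and cost $3.1$, so that relaxation is far from exact.

In RL$(\B_0)$, we have $H=1.05(20g_2-19J)$ and $g_2\ge1/V_2\ge1/(1.05-J/30)$. The minimum requires $J=0.3$ and $V_2=1.04$. The first iterate is already the global optimum.

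\section{Discussion on the Limits of Tractability}\label{s:hard}

\subsection{The Threshold for NP-Hardness}
Fix rational numbers $\beta\in(1,2)$, $\eta\in[0,1)$, $\rho\ge1$ and $\epsilon\in(0,1)$. Let GAP$(\eta,\rho,\epsilon)$ be the problem of distinguishing the following two kinds of instance with voltage ratio $\beta$:
\begin{itemize}
\item \emph{Yes:} OPF$(\theta)$ is feasible for every $\theta\in[1-\eta,1]^n$.
\item \emph{No:} OPF$(\theta)$ is infeasible for every $\theta\in[1-\epsilon,\rho]^n$.
\end{itemize}
Thus $\eta$ is the promised margin and $\rho$ is the permitted over-satisfaction.

\begin{theorem}\label{th:hard}
\begin{enumerate}
\item If $\rho<(1-\eta)\kappa$, then GAP$(\eta,\rho,\epsilon)$ is NP-hard for some $\epsilon>0$. This holds even if all buses share one voltage band, every bus is a generator with $\underline p_i=0$ or a fixed load with $\underline p_i=\overline p_i\le0$, and only one line has a finite limit.
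\item If $\rho\ge(1-\eta)\kappa$, then the promise problem GAP$(\eta,\rho,\epsilon)$ lies in coNP for every $\epsilon$. It is therefore not NP-hard unless NP${}={}$coNP.
\end{enumerate}
\end{theorem}

The hard instances meet the assumptions of \cite{Li} except for one line limit. Unless P${}={}$NP, two consequences follow.

First, taking $\eta=0$ shows that no polynomial-time method improves the constant $\kappa$ in Theorem \ref{th:one}. This includes every relaxation and every repair procedure. Second, taking $\rho$ slightly above $1$ shows that Theorem \ref{th:poly} fails for every margin $\eta<\eta_-$.

\subsection{Optimality of the Cost Factor}
\begin{theorem}\label{th:cost}
Fix rational $\beta\in(1,2)$, $\eta\in[0,1)$ and $\alpha'\in[1,\beta)$. Consider instances with margin $\eta$, one voltage band, one limited line, $c=0$ and linear costs. There is an $\epsilon>0$ such that, given such an instance and $\Lambda>0$, it is NP-hard to distinguish the following cases:
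\begin{enumerate}
\item $h^*_\eta\le\Lambda$;
\item for all $\theta\ge(1-\epsilon)\mathbf 1$, every feasible point of OPF$(\theta)$ costs more than $\alpha'\Lambda$.
\end{enumerate}
\end{theorem}

Hence the factor $\beta$ in \eqref{e:cost} cannot be lowered for general costs, however large the margin is.

\begin{remark}
The exact threshold in Theorem \ref{th:hard} is the one for NP-hardness. For margins $\eta_-\le\eta<\eta_+$, we do not know whether a feasible dispatch can be found in polynomial time. The ends of this interval differ by the factor $(\beta+1)^2$.
\end{remark}

\section{Conclusions}\label{s:end}
This paper has studied OPF with line limits on arbitrary DC networks. The findings are as follows.
\begin{enumerate}
\item A derating margin of $(\beta-1)^2$ suffices to compute a feasible dispatch to any accuracy in polynomial time, with the global cost bound \eqref{e:cost}. The number of SOCPs is independent of the network.
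\item Without a margin, one line limit makes feasibility NP-hard. The boundary of NP-hardness is $\rho=(1-\eta)\kappa$, and the best possible cost factor is $\beta$.
\item The relaxation of \cite{Li} can have a large gap under congestion. The expectation behind the conjecture in \cite{Li} nevertheless holds in the following form: in that setting, finding a feasible dispatch can be hard only if every such dispatch nearly exhausts a generator or a line.
\end{enumerate}

\appendix

\subsection{Proof of Lemma \ref{l:trans}}
\begin{IEEEproof}
The Laplacian $L$ is positive semidefinite, and the perspective of a convex function is convex. Hence $H$ is convex and nonnegative. It is continuous at $g_i=0$ because $f_i$ is bounded on $[\underline p_i,\overline p_i]$.

Let $\theta_i=g_iV_i$. Multiplication by $V_i$ shows that the first constraint in \eqref{e:P} is equivalent to \eqref{e:p}. Also, $\theta_i\le1$ implies $g_i\le1/\underline V_i$. Finally,
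\[
\overline V_ig_if_i\big((LV)_i/g_i\big)=(\overline V_i/V_i)\,\theta_if_i(p_i/\theta_i),
\]
where $1\le\overline V_i/V_i\le\beta$ and $f_i\ge0$. Both assertions follow.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:one}}
\begin{IEEEproof}
A nominal optimum with $g_i=1/V_i$ is feasible for RL$(\B_0)$, by Lemma \ref{l:trans} and \eqref{e:sec}. It has $H\le\alpha h^*$. By \eqref{e:sec}, every feasible point of RL$(\B_0)$ satisfies $1\le g_iV_i\le1+(\beta-1)^2/(4\beta)=\kappa$. Apply Lemma \ref{l:trans} to a minimizer.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:sign}}
\begin{IEEEproof}
Part 1 holds because the set $\{(V,g):V>0,\ g\ge\omega/V\}$ is convex.

For part 2 put $r=V'/V$. Then $g\le\Omega/V$ and $g'=(1-\eta)/(rV)$, so
\begin{align*}
g_tV_t&\le\Big[(1-t)\Omega+t\,\frac{1-\eta}{r}\Big](1-t+tr)\\
&=1+(\Omega-1)(1-t)(1-t+tr)\\
&\quad-t(1-t)\frac{\eta-(r-1)^2}{r}-t^2\eta .
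\end{align*}
Since $r<2$, we have $(1-t)(1-t+tr)\le1-t^2\le1$. Since $(r-1)^2\le\eta_+$ and $r\le\beta$, the last fraction is at least $\gamma$. Finally, $\eta\ge\eta_++\gamma$. Therefore
\[
g_tV_t\le\Omega-\gamma t(1-t)-(\eta_++\gamma)t^2=\Omega-\gamma t-\eta_+t^2 .
\]
\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:alt}}
\begin{IEEEproof}
The $2n$ functions $\omega/V_i-g_i$ and $g_i-\sigma_i^{\B}(V_i)$ are convex and continuous on $\D$. By hypothesis and compactness, their maximum has a positive minimum on $\D$. The minimax theorem, applied to $\D$ and the simplex of weights, gives a convex combination of them that is positive on $\D$. This is \eqref{e:mult}.

By \eqref{e:sec}, $\sigma_i^{\B}(V_i)\ge\omega/V_i$ on $\D$. The left side of \eqref{e:mult} is therefore at most
\[
\sum_i(\overline\lambda_i-\underline\lambda_i)(g_i-\omega/V_i).
\]
At a point with pattern $S$, every term of this sum is nonpositive. Such a point cannot lie in $\D$.
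\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:step}}
\begin{IEEEproof}
Let $\D$ be the set of $z'\in\Po$ that satisfy $V'\in\B$ and \eqref{e:H}. It is compact and convex.

Fix $S\subseteq\N$. By Lemma \ref{l:trans}, an optimum of OPF$(\theta^S)$ gives a point $z^S\in\Po$ with $g_i^SV_i^S=\theta^S_i$ and $H(z^S)\le\alpha h^*_\eta$. By convexity, $(1-t)z+tz^S\in\D$. Since $\Omega-\gamma t-\eta_+t^2\le\omega$, Lemma \ref{l:sign} shows that this point has pattern $S$ at level $\omega$.

Thus $\D$ contains every pattern. By Lemma \ref{l:alt}, it contains a point that satisfies \eqref{e:lens}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main}}
\begin{IEEEproof}
1) Each $\B_k$ lies in $\B_0$, and its $i$th side has length at most $t_k(\beta-1)\underline V_i$. By \eqref{e:sec},
\begin{equation}\label{e:err}
1\le g_i^kV_i^k\le\Omega_k:=1+\eta_+t_k^2/4 .
\end{equation}
Lemma \ref{l:trans} gives the first claim.

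Both $V^{k-1}$ and $V^k$ lie in $\B_k$, so $|V_i^k-V_i^{k-1}|\le t_k(\overline V_i-\underline V_i)$. Since $(t_k)$ is summable, $V^k$ converges to some $V^\infty$. By \eqref{e:err}, $g_i^k\to1/V_i^\infty$. The limit $z^\infty$ lies in the closed set $\Po$. By Lemma \ref{l:trans}, $V^\infty$ is feasible for the nominal problem.

2) If the algorithm stops at $k=0$, then $S=\emptyset$ works by Theorem \ref{th:one}. Suppose it stops at $k\ge1$. Apply Lemma \ref{l:alt} with $\omega=1$ to $\D=\{z\in\Po:V\in\B_k\}$, which contains $z^{k-1}$. Let $S$ be the resulting set.

If OPF$(\theta^S)$ were feasible, Lemma \ref{l:trans} would give $z^S\in\Po$ with $g_i^SV_i^S=\theta_i^S$. The point $(1-t_k)z^{k-1}+t_kz^S$ would lie in $\D$. By Lemma \ref{l:sign}, \eqref{e:adm} and \eqref{e:err}, it would have pattern $S$ at level $1$. This contradicts Lemma \ref{l:alt}.

3) As in the proof of Theorem \ref{th:one}, $z^0$ exists and $H(z^0)\le\alpha h^*$. Given $z^{k-1}$, apply Lemma \ref{l:step} with $\omega=1$, $\Omega=\Omega_{k-1}$ and $t=t_k$. Its condition on $t$ is \eqref{e:adm}. Hence RL$(\B_k)$ is feasible, and
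\[
H(z^k)\le(1-t_k)H(z^{k-1})+t_k\alpha h^*_\eta .
\]
By induction, $H(z^k)\le\alpha[\pi_kh^*+(1-\pi_k)h^*_\eta]$, where $\pi_k=\prod_{j=1}^k(1-t_j)$. Letting $k\to\infty$ and using $h(V^\infty)\le H(z^\infty)$ gives \eqref{e:cost}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:poly}}
\begin{IEEEproof}
We use the ellipsoid method in the following form \cite{GLS}. Consider a convex function on a nonempty rational polytope, with polynomial-time values and subgradients and a Lipschitz constant of polynomial bit length. Then a rational point of the polytope whose value is within $\delta$ of the minimum can be found in time polynomial in the input length and $\log(1/\delta)$. A lower-dimensional polytope is handled in its affine hull.

Take $t_k=(2/3)^k$, and let $K$ be the least index with $t_K^2\le\epsilon$. Put
\[
\delta=\frac{\eta_+t_K^2}{5(K+1)},\quad \omega_k=1-k\delta,\quad \widetilde\Omega_k=1+\frac{\eta_+t_k^2}{4}+\delta .
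\]
For $k=0,\dots,K$ we construct $z^k\in\Po$ with
\begin{equation}\label{e:inv}
\omega_{k+1}\le g_i^kV_i^k\le\widetilde\Omega_k,\qquad H(z^k)\le\alpha h_\eta^*+(k+1)\delta .
\end{equation}

Define $\B_k$ as in the algorithm. There is a point $z'\in\Po$ with $V'\in\B_k$ that satisfies \eqref{e:lens} for $\omega=\omega_k$ and has $H(z')\le\alpha h^*_\eta+k\delta$. For $k=0$ it is a nominal optimum. For $k\ge1$ it is given by Lemma \ref{l:step}, because
\[
\widetilde\Omega_{k-1}-\omega_k=\tfrac9{16}\eta_+t_k^2+(k+1)\delta\le\eta_+t_k^2 .
\]

Round $\B_k$ outward, within $\B_0$, to a box $\widetilde\B_k$ for which the last term of \eqref{e:sec} grows by at most $\delta$. A fixed polynomial number of bits suffices, so bit lengths do not accumulate over the steps. Enlarging an interval raises its secant. Also, $\omega_k\ge1/2$. Hence $z'$ lies in the polytope
\[
\big\{z\in\Po:\ V\in\widetilde\B_k,\ \ 1/(2\overline V_i)\le g_i\le\sigma_i^{\widetilde\B_k}(V_i)\ \ \forall i\big\}.
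\]

Let $\overline H$ be an upper bound on $H$ over $\Po$, of polynomial bit length. Over this polytope, let $z^k$ minimize
\[
H(z)+\frac{\overline H+1}{\delta}\max_i\overline V_i\,(\omega_k/V_i-g_i)_+
\]
to within $\delta$, where $x_+=\max\{x,0\}$. The value at $z^k$ is at most $H(z')+\delta\le\overline H+1$. Since $H\ge0$, the maximum over $i$ is at most $\delta$, so $g_i^kV_i^k\ge\omega_k-\delta$. Also $H(z^k)\le H(z')+\delta$. Together with \eqref{e:sec}, this proves \eqref{e:inv}.

At $k=K$, both $(K+1)\delta$ and $\widetilde\Omega_K-1$ are at most $\epsilon$. Lemma \ref{l:trans} completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:head}}
\begin{IEEEproof}
Fix $\theta\in[1-\eta,1]^n$. Write $I=LV$ and $V^+=(1-\lambda)V+\lambda\overline V\mathbf 1$. Then $V\le V^+\le\overline V\mathbf 1$ and $LV^+=(1-\lambda)I$. Moreover,
\begin{equation}\label{e:sup}
(1-\lambda)\frac{V_i^+}{V_i}\le(1-\lambda)\big(1+\lambda(\beta-1)\big)\le1-\eta\le\theta_i .
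\end{equation}
Let $Y_i=\sum_{j\sim i}y_{ij}$ and $A_i(U)=\sum_{j\sim i}y_{ij}U_j/Y_i$, so that $(LU)_i=Y_i(U_i-A_i(U))$. Define
\[
T_i(U)=\begin{cases}\max\{V_i,A_i(U)\},&p_i>0,\\ A_i(U)+\theta_ip_i/(Y_iU_i),&p_i\le0.\end{cases}
\]
The map $T$ is continuous and nondecreasing. If $p_i>0$, then $T_i(V)\ge V_i$, and $T_i(V^+)\le V_i^+$ because $(LV^+)_i\ge0$. If $p_i\le0$, then by \eqref{e:sup},
\begin{align*}
Y_i\big(T_i(V)-V_i\big)&=(\theta_i-1)I_i\ge0,\\
Y_i\big(T_i(V^+)-V_i^+\big)&=\big(\theta_iV_i/V_i^+-(1-\lambda)\big)I_i\le0 .
\end{align*}
So $T$ maps the box $[V,V^+]\subseteq\B_0$ into itself. By Brouwer's theorem it has a fixed point $U$ there.

At a bus with $p_i\le0$, we get $U_i(LU)_i=\theta_ip_i$, which satisfies \eqref{e:p}. By \eqref{e:sup}, $1-\lambda\le\theta_iV_i/U_i\le1$. Hence $0\le(LU)_i-I_i\le\lambda|I_i|$.

At a bus with $p_i>0$, either $(LU)_i=0$, or $U_i=V_i$ and $0\le(LU)_i\le I_i$. In both cases the new injection lies in $[0,p_i]$, so it satisfies \eqref{e:p}.

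The positive entries of $L(U-V)$ therefore sum to at most $\lambda I_{\rm tot}$. The flow induced by the potential $U-V$ has no directed cycle, so it decomposes into paths from sources to sinks. It thus carries at most $\lambda I_{\rm tot}$ on any line, and $U$ satisfies \eqref{e:l}.
\end{IEEEproof}

\subsection{A Network with One Limited Line}
We use the following theorem of Guruswami and Lee \cite{GLee}. Fix $\zeta>0$ and integers $Q,k\ge2$. Given a $Qk$-uniform hypergraph, it is NP-hard to distinguish two cases. In the first, there is a $k$-coloring under which every hyperedge has at least $Q-1$ vertices of each color. In the second, every set with at least a $\zeta$ fraction of the vertices contains a hyperedge.

Take $Q\ge1/\zeta$, and replace the hypergraph by $k$ disjoint copies. This preserves both cases and makes the number $N$ of vertices divisible by $k$. In the first case, a color occurs at most $Q+k-1$ times in a hyperedge. Let $R$ consist of $N/k$ vertices of a largest color class. It is therefore NP-hard to distinguish the following cases.
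\begin{itemize}
\item[(Y)] Some set $R$ of $N/k$ vertices satisfies $|R\cap e|\le(1/k+\zeta)|e|$ for every hyperedge $e$.
\item[(N)] Every set of at least $\zeta N$ vertices contains a hyperedge.
\end{itemize}

Let $m,\mu\in(1,\beta)$ and $\zeta\in(0,1/2)$ be rational. Let $E\ge1$ be the number of hyperedges. Put $\nu=\zeta/E$, $D=\mu(\beta-\mu)$ and $M=4N/(1-\eta)$. Give every bus the band $[1,\beta]$, and build the network as follows.
\begin{itemize}
\item Each vertex $j$ gives two buses $j$ and $j'$, joined by conductance $1$. Their voltages are written $x_j$ and $u_j$. Their injection bounds are specified later.
\item Each hyperedge $e$ gives a fixed load with demand $\nu(m-1)$. It is joined to each bus $j\in e$ by conductance $\nu/|e|$.
\item A bus $s$ with zero injection is joined to each $j'$ by conductance $\zeta$.
\item A fixed load $\ell$ with demand $N\zeta D$ is joined to $s$ and to a generator $o$ with bounds $[0,M]$. Both lines have conductance $N\zeta$.
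\item The line $s\sim\ell$ has limit $N\zeta^2$. No other line is limited.
\end{itemize}

Voltage differences in the band are less than $1$. Hence
\begin{equation}\label{e:cur}
\begin{aligned}
&|(LV)_j-(x_j-u_j)|\le\zeta,\\
&(LV)_{j'}=u_j-x_j+\zeta(u_j-V_s).
\end{aligned}
\end{equation}
The injections at $j$, $j'$ and $o$ have magnitude at most $4N$. So bounds $\pm M$ at these buses are never violated when $\theta\ge(1-\eta)\mathbf 1$.

Write $\langle x\rangle_e$ for the mean of $x$ over $e$, and $\langle u\rangle$ for the mean of $u$ over all vertices. Put $C=2+8/(4-\beta^2)$.

\begin{lemma}\label{l:net}
\begin{enumerate}
\item Let $x,u\in[1,\beta]^N$ satisfy $\langle u\rangle=\mu$ and $\langle x\rangle_e\ge m$ for all $e$. For every $\theta\in[1-\eta,1]^n$, the other voltages can be chosen with $V_s=\mu$ so that the line limit and all constraints at the buses $e,s,\ell,o$ hold.
\item In case (N), let $V$ be feasible for OPF$(\theta)$ with $\theta\ge(1-\zeta)\mathbf 1$. Then $\langle u\rangle\le\mu+C\zeta$, and fewer than $\zeta N$ vertices have $x_j<m-\zeta$.
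\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The balance equations at $e$, $s$ and $\ell$ are
\begin{align}
\langle x\rangle_e&=V_e+\theta_e(m-1)/V_e,\label{e:be}\\
\langle u\rangle-V_s&=V_s-V_\ell,\label{e:bs}\\
V_\ell+\theta_\ell D/V_\ell&=V_o+(V_s-V_\ell).\label{e:bl}
\end{align}
The line limit reads $|V_s-V_\ell|\le\zeta$.

1) Take $V_s=V_\ell=\mu$ and $V_o=\mu+\theta_\ell(\beta-\mu)$. Then \eqref{e:bs}, \eqref{e:bl} and the line limit hold, and $p_o\ge0$. The right side of \eqref{e:be} is at most $m$ at $V_e=1$, and at least $\beta$ at $V_e=\beta$. So \eqref{e:be} has a solution in the band.

2) For $0\le a<1$, the function $v+a/v$ is increasing on $[1,\beta]$. Hence \eqref{e:be} gives $\langle x\rangle_e\ge1+(1-\zeta)(m-1)\ge m-\zeta$. The set $\{j:x_j<m-\zeta\}$ thus contains no hyperedge, and by (N) it has fewer than $\zeta N$ elements.

Next let $\psi(v)=v+D/v$. Since $D\le\beta^2/4<1$, the slope of $\psi$ on the band is at least $1-\beta^2/4$. Also $\psi(\mu)=\beta$. By \eqref{e:bl} and the line limit, $\psi(V_\ell)\le\beta+2\zeta$. Therefore $V_\ell\le\mu+8\zeta/(4-\beta^2)$. Finally, \eqref{e:bs} gives $\langle u\rangle\le V_\ell+2\zeta$.
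\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:hard}}
\begin{IEEEproof}
1) Since $\rho<(1-\eta)\kappa$, we can choose rationals $1<v_0<v_1<\beta$ such that $\mu=(v_0+v_1)/2$ and $\kappa'=\mu^2/(v_0v_1)$ satisfy $\rho<(1-\eta)\kappa'$. Choose a rational $d$ with $0<d<\min\{1/\rho,\beta-v_1\}$. Then choose a rational $m$ with
\begin{equation}\label{e:m}
\mu+\rho d/\mu<m<\mu+(1-\eta)\kappa'd/\mu .
\end{equation}
Note that $\kappa'/\mu=(1/v_0+1/v_1)/2<1$, so $m<\beta$. Take $k=2$, and let $\zeta$ be sufficiently small in terms of these constants. Make each bus $j$ a generator with bounds $[0,M]$, and each $j'$ a fixed load with demand $d$.

\emph{Case (Y).} Let $\theta\in[1-\eta,1]^n$. Put $u_j=v_0$ for $j\in R$ and $u_j=v_1$ otherwise, so that $\langle u\rangle=\mu$. Put
\[
x_j=u_j+\zeta(u_j-\mu)+\theta_{j'}d/u_j .
\]
For small $\zeta$, we have $x_j\in[1,\beta]$. With $V_s=\mu$, \eqref{e:cur} shows that $p_{j'}=-\theta_{j'}d$ and that $(LV)_j\ge(1-\eta)d/\beta-2\zeta>0$.

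The function $\chi_-(v)=v+(1-\eta)d/v$ has slope in $(0,1]$ on the band, and $x_j\ge\chi_-(u_j)-\zeta$. For every $e$ and small $\zeta$, \eqref{e:m} gives
\begin{align*}
\langle x\rangle_e&\ge(\tfrac12+\zeta)\chi_-(v_0)+(\tfrac12-\zeta)\chi_-(v_1)-\zeta\\
&\ge\mu+(1-\eta)\kappa'd/\mu-2\zeta\ \ge\ m .
\end{align*}
By Lemma \ref{l:net}, OPF$(\theta)$ is feasible.

\emph{Case (N).} Suppose that $V$ is feasible for some $\theta\in[1-\zeta,\rho]^n$. The function $\chi_+(v)=v+\rho d/v$ has slope in $(0,1]$ on the band. By \eqref{e:m}, $G:=m-\chi_+(\mu)>0$. We take $\zeta<G/(C+3)$.

By \eqref{e:cur}, $x_j\le\chi_+(u_j)+\zeta$. So $x_j\ge m-\zeta$ implies $\chi_+(u_j)\ge\chi_+(\mu)+G-2\zeta$, and hence $u_j\ge\mu+G-2\zeta$. By Lemma \ref{l:net}, this bound fails for fewer than $\zeta N$ vertices. Those vertices miss it by less than $1$, because $u_j\ge1$ and $\mu+G<2$. Thus
\[
\langle u\rangle\ge\mu+G-3\zeta>\mu+C\zeta,
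\]
which contradicts Lemma \ref{l:net}. This proves part 1 with $\epsilon=\zeta$.

2) For $S\subseteq\N$, let $\Po_S$ be the polytope of $z\in\Po$ with $g_i\le(1-\eta)\sigma_i^{\B_0}(V_i)$ for all $i\in S$. Put
\[
\tau_S=\min_{z\in\Po_S}\ \max_{i\notin S}\ \overline V_i\,(1/V_i-g_i)_+ .
\]
An empty maximum is $0$, and an empty minimum is $\infty$. On a Yes instance, Lemma \ref{l:trans} and \eqref{e:sec} give $\tau_S=0$ for every $S$. Given $S$, the ellipsoid method distinguishes $\tau_S=0$ from $\tau_S>\epsilon$ in polynomial time. It therefore suffices to show that a No instance has some $S$ with $\tau_S>\epsilon$.

Suppose instead that all $\tau_S\le\epsilon$, and let $z^S$ be minimizers. Then $g_i^SV_i^S\ge1-\epsilon$ for $i\notin S$. For $\xi\in[0,1]^n$, define the convex combination
\[
z(\xi)=\sum_{S\subseteq\N}\ \prod_{i\in S}(1-\xi_i)\prod_{i\notin S}\xi_i\ \,z^S\in\Po .
\]
If $\xi_i=0$, only sets containing $i$ contribute. Then $g_i\le(1-\eta)\sigma_i^{\B_0}(V_i)$, so $g_iV_i\le(1-\eta)\kappa\le\rho$. If $\xi_i=1$, only sets not containing $i$ contribute. Then $g_iV_i\ge1-\epsilon$, because the set $\{g_i\ge(1-\epsilon)/V_i\}$ is convex.

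Hence the continuous function
\[
F_i(\xi)=(g_iV_i-\rho)_+-(1-\epsilon-g_iV_i)_+,
\]
evaluated at $z(\xi)$, is nonpositive on the face $\xi_i=0$ and nonnegative on the face $\xi_i=1$. The Poincar\'e--Miranda theorem \cite{Kul} states that $n$ such functions have a common zero in the cube. At that zero, $g_iV_i\in[1-\epsilon,\rho]$ for all $i$. By Lemma \ref{l:trans}, the instance is not a No instance.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:cost}}
\begin{IEEEproof}
Choose a small rational $J>0$ and a large integer $k$ so that $v_0=1+2J<\beta$ and $\hat x=(1-1/k)\beta+v_0/k$ satisfy $\hat x/v_0>\alpha'$. For a small $\zeta<J$, build the network with
\[
m=\hat x-\zeta,\qquad \mu=\hat x-J/k-\zeta .
\]
Make each bus $j$ a generator with bounds $[0,M]$ and cost $f_j(p)=p$. Give each $j'$ the bounds $[-M,M]$. All other costs are zero, so $h_\theta(V)=\sum_jx_j(LV)_j$.

The choice $x_j=\beta$, $u_j=\mu$ has $(LV)_j\ge\beta-\mu-\zeta>0$. By Lemma \ref{l:net}, the instance has margin $\eta$ in both cases.

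\emph{Case (Y).} Take $(x_j,u_j)=(v_0,v_0-J-\zeta)$ for $j\in R$, and $(x_j,u_j)=(\beta,\beta-\zeta)$ otherwise. Then $\langle u\rangle=\mu$ and $\langle x\rangle_e\ge\hat x-\zeta=m$. By \eqref{e:cur}, $(LV)_j$ lies in $[J,J+2\zeta]$ for $j\in R$, and in $[0,2\zeta]$ otherwise. Lemma \ref{l:net} therefore gives
\[
h^*_\eta\le\Lambda:=N(v_0J/k+4\zeta).
\]

\emph{Case (N).} Let $V$ be feasible for some $\theta\ge(1-\zeta)\mathbf 1$. By Lemma \ref{l:net}, $\sum_jx_j\ge N(m-2\zeta)$ and $\sum_ju_j\le N(\mu+C\zeta)$. By \eqref{e:cur},
\[
\sum_j(LV)_j\ge N\big(J/k-(C+3)\zeta\big).
\]
Each $(LV)_j$ lies in $[0,2]$. So the vertices with $x_j<m-\zeta$ contribute at most $2\zeta N$ to this sum. The remaining current is injected at voltage at least $\hat x-2\zeta$. For small $\zeta$, it follows that
\[
h_\theta(V)\ge N(\hat x-2\zeta)\big(J/k-(C+5)\zeta\big).
\]
As $\zeta\to0$, the ratio of this bound to $\Lambda$ tends to $\hat x/v_0>\alpha'$. A sufficiently small constant $\zeta$, with $\epsilon=\zeta$, completes the proof.
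\end{IEEEproof}

\end{document}
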